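# A short convergence proof for the inertial relaxed CQ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Dang, Sun and Xu that the inertial relaxed CQ algorithm converges weakly to a solution of a consistent split feasibility problem in Hilbert spaces. The proof rests on one inequality, and it requires of the inertial terms only that their norms be summable. Like the original proof, it uses boundedness of the subdifferentials on bounded sets. This property is automatic in finite dimensions, and an example shows that the theorem is false in infinite dimensions without it.

*Key words and phrases.* Split feasibility problem, relaxed CQ algorithm, inertia, weak convergence, subdifferential.

## 1. Introduction

Let $H^1,H^2$ be real Hilbert spaces, let $C\subset H^1$ and $Q\subset H^2$ be closed and convex, and let $A:H^1\to H^2$ be bounded and linear. The split feasibility problem (SFP) of Censor and Elfving [6] asks for a point of

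$$S=\{x\in C\mid Ax\in Q\}. \tag{1.1}$$

Byrne's CQ algorithm [4] solves it by projecting onto $C$ and $Q$. For sublevel sets of convex functions, Yang [13] replaced these projections by projections onto halfspaces, and Xu [12] extended the analysis to Hilbert spaces. Dang, Sun and Xu [9] added the inertial term $\theta_k(x^k-x^{k-1})$ of Alvarez and Attouch [1]. Their main result, [9, Theorem 3.1], is weak convergence under an explicit rule for $\theta_k$. Its proof uses the cocoercivity of a gradient, a lemma on second-order difference inequalities, and a separate computation showing that $x^{k+1}-x^k\to0$.

There are also more general approaches. Cegielski, Reich and Zalas [5] treat CQ methods without inertia through theorems showing that Landweber transforms and products preserve strong quasi-nonexpansiveness and regularity. Dong, Gibali, Jiang and Tang [10, Section 4.2] view inertia in extragradient methods as a summable perturbation; they estimate the resulting cross terms and apply a lemma on perturbed recursions. Cortild and Peypouquet [8] treat inertial fixed point iterations under monotonicity and compatibility conditions on the parameters, which the rule in [9] does not impose.

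The proof below needs no cocoercivity, operator calculus, recursion lemma or separate estimate of $x^{k+1}-x^k$. We apply the same expansion of a square to both halves of the step, keep both projection residuals, and remove the inertia by the triangle inequality. The resulting inequality (3.6) shows at once that the distances to solutions converge and that the residuals vanish.

The ingredients are known, and the simplification lies in reducing the whole proof to them. Lemma 2.1 is the standard estimate for a Landweber step (see [5] and its references). The treatment of summable terms is the quasi-Fejér argument [7], applied to inertia in [10]. The passage from halfspaces to feasibility follows [12, 13], and the uniqueness of the cluster point is Opial's argument [11]. Each is carried out here in full.

Section 2 contains the one lemma we need, and Section 3 proves the main theorem. The other two sections are supplements. Section 4 treats the modified algorithm of [9], and Section 5 shows that the boundedness assumption on subgradients cannot be dropped.

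## 2. Preliminaries

We write $B^T$ for the adjoint of $B$, $\rightharpoonup$ for weak convergence, and $[t]_+=\max\{t,0\}$. A weak cluster point of a sequence is the weak limit of a subsequence. Every bounded sequence in a Hilbert space has one, and it converges weakly if it has only one.

The projection $P_K$ onto a nonempty closed convex set $K$ satisfies

$$\langle h-P_Kh,\;P_Kh-w\rangle\ge0\qquad(w\in K). \tag{2.1}$$

**Definition 2.1.** A vector $\xi$ is a subgradient of a convex function $f:H\to\mathbb R$ at $x$, written $\xi\in\partial f(x)$, if $f(x)+\langle\xi,y-x\rangle\le f(y)$ for all $y\in H$.

**Lemma 2.1.** *Let $B$ be a bounded linear operator between real Hilbert spaces, let $K$ be closed and convex, and let $Bz\in K$. For any point $v$ and any $t>0$, the residual $r=Bv-P_KBv$ satisfies*

$$\|v-tB^Tr-z\|^2+t(2-t\|B\|^2)\|r\|^2\le\|v-z\|^2.$$

*Proof.* By (2.1), $\langle r,Bv-Bz\rangle=\|r\|^2+\langle r,P_KBv-Bz\rangle\ge\|r\|^2$. Insert this and $\|B^Tr\|\le\|B\|\|r\|$ into

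$$\|v-tB^Tr-z\|^2=\|v-z\|^2-2t\langle r,Bv-Bz\rangle+t^2\|B^Tr\|^2.\qquad\square$$

## 3. The inertial relaxed CQ algorithm and its weak convergence

### 3.1. The algorithm

We work under the following assumptions.

1. The solution set $S$ is nonempty.
2. $C=\{x\mid c(x)\le0\}$ and $Q=\{h\mid q(h)\le0\}$, where $c:H^1\to\mathbb R$ and $q:H^2\to\mathbb R$ are convex and have a subgradient at every point.
3. $\partial c$ and $\partial q$ are bounded on bounded sets.

Assumptions (1) and (2) are the standing assumptions of [9]. Property (3) is used in the proof in [9], where it is supplied by a lemma stated for finite-dimensional spaces. In such spaces it is automatic, because a real-valued convex $f$ is continuous and $\|\xi\|\le f(x+\xi/\|\xi\|)-f(x)$ for $0\ne\xi\in\partial f(x)$. In infinite dimensions it cannot be omitted from the statement, by Example 5.1.

Given $x^k$, choose any $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(Ax^k)$, and put

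$$C_k=\{x\in H^1\mid c(x^k)+\langle\xi^k,x-x^k\rangle\le0\}, \tag{3.1}$$

$$Q_k=\{h\in H^2\mid q(Ax^k)+\langle\eta^k,h-Ax^k\rangle\le0\}. \tag{3.2}$$

These sets are closed and convex. Definition 2.1 gives $C\subset C_k$ and $Q\subset Q_k$.

**Algorithm 3.1** ([9]). Let $L=\|A\|^2$, which is the spectral radius of $A^TA$. Fix $\gamma\in(0,2/L)$ and $x^0,x^1\in H^1$. For $k\ge1$, choose $\theta_k\ge0$ and set

$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=P_{C_k}\big[y^k-\gamma A^T(I-P_{Q_k})Ay^k\big]. \tag{3.3}$$

### 3.2. Weak convergence of the algorithm

**Theorem 3.1.** *Assume (1)–(3), and let $\{x^k\}$ be generated by Algorithm 3.1 with*

$$\sum_{k\ge1}\theta_k\|x^k-x^{k-1}\|<\infty. \tag{3.4}$$

*Then $\{x^k\}$ converges weakly to a point of $S$. In particular, this holds under the rule of* [9, Theorem 3.1],

$$0\le\theta_k\le\min\Big\{\theta,\ \big(\max\{k^2\|x^k-x^{k-1}\|^2,\ k^2\|x^k-x^{k-1}\|\}\big)^{-1}\Big\},\qquad\theta\in[0,1), \tag{3.5}$$

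*(with $0^{-1}=\infty$), since this rule makes the $k$-th term of (3.4) at most $1/k^2$.*

*Proof.* Put $e_k=\|y^k-x^k\|$, which is summable by (3.4), and

$$r^k=Ay^k-P_{Q_k}Ay^k,\qquad u^k=y^k-\gamma A^Tr^k,\qquad s^k=u^k-P_{C_k}u^k,$$

so that $x^{k+1}=u^k-s^k$. Let $z\in S$. Apply Lemma 2.1 with $(B,K,v,t)=(A,Q_k,y^k,\gamma)$ and with $(I,C_k,u^k,1)$, and add:

$$\|x^{k+1}-z\|^2+\|s^k\|^2+\gamma(2-\gamma L)\|r^k\|^2\le\|y^k-z\|^2\le\big(\|x^k-z\|+e_k\big)^2. \tag{3.6}$$

Hence $\|x^k-z\|+\sum_{j\ge k}e_j$ is nonincreasing, so $\|x^k-z\|$ converges. Letting $k\to\infty$ in (3.6) now gives $r^k\to0$ and $s^k\to0$.

The sequence $\{x^k\}$ is bounded, and by (3) so are $\{\xi^k\}$ and $\{\eta^k\}$. The inclusions $u^k-s^k\in C_k$ and $Ay^k-r^k\in Q_k$ therefore give

$$c(x^k)\le\langle\xi^k,\;x^k-y^k+\gamma A^Tr^k+s^k\rangle\to0,\qquad q(Ax^k)\le\langle\eta^k,\;A(x^k-y^k)+r^k\rangle\to0.$$

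Let $x^k\rightharpoonup p$ along a subsequence, and take $\xi\in\partial c(p)$. Along that subsequence, $c(p)\le c(x^k)+\langle\xi,p-x^k\rangle$ yields $c(p)\le0$. In the same way $Ax^k\rightharpoonup Ap$ yields $q(Ap)\le0$. Thus every weak cluster point lies in $S$.

If $p,p'$ are weak cluster points, it follows that

$$2\langle x^k,p-p'\rangle=\|x^k-p'\|^2-\|x^k-p\|^2+\|p\|^2-\|p'\|^2$$

converges. Its limits along the two subsequences agree, so $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. Hence $\{x^k\}$ converges weakly to a point of $S$. $\square$

**Remark 3.1.** The theorem also contains the extension in [9, Remark 3.1], which assumes (3.4) together with $\sup_k\theta_k<1$ and $\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty$. The last two conditions are not needed. Indeed, the proof applies to any points $y^k$ with $\sum_k\|y^k-x^k\|<\infty$.

## 4. The modified inertial relaxed CQ algorithm and its weak convergence

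The same argument covers the second algorithm of [9].

**Algorithm 4.1** ([9]). Fix $\alpha\in(0,1]$ and $\alpha_k\in[\alpha,1]$. In Algorithm 3.1, replace the formula for $x^{k+1}$ by

$$x^{k+1}=(1-\alpha_k)y^k+\alpha_kP_{C_k}\big[y^k-\gamma A^T(I-P_{Q_k})Ay^k\big].$$

**Theorem 4.1.** *Assume (1)–(3), and let $\{x^k\}$ be generated by Algorithm 4.1. Suppose that either (3.4) holds, or*

$$\theta_k\le\theta<1\ \text{ for all }k\qquad\text{and}\qquad D:=\sum_{k\ge1}\theta_k\|x^k-x^{k-1}\|^2<\infty. \tag{4.1}$$

*Then $\{x^k\}$ converges weakly to a point of $S$.*

The condition $D<\infty$ is the one assumed in the proof of [9, Theorem 4.1], although the printed statement of that theorem refers to other displayed formulas.

*Proof.* Keep the notation of Section 3 and let $z\in S$. The same two applications of Lemma 2.1, followed by the convexity of $\|\cdot\|^2$, give

$$\|x^{k+1}-z\|^2+\alpha\big(\|s^k\|^2+\gamma(2-\gamma L)\|r^k\|^2\big)\le\|y^k-z\|^2\le\big(\|x^k-z\|+e_k\big)^2. \tag{4.2}$$

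Under either hypothesis $e_k\to0$. It suffices to show that $\varphi_k=\|x^k-z\|^2$ converges. Then (4.2) gives $r^k,s^k\to0$, and the proof of Theorem 3.1 applies unchanged from that point.

Under (3.4), $\varphi_k$ converges as before. Under (4.1) we use the argument of [1]. Put $b_k=[\varphi_k-\varphi_{k-1}]_+$. From

$$\varphi_{k+1}\le\|y^k-z\|^2=\varphi_k+\theta_k(\varphi_k-\varphi_{k-1})+\theta_k(1+\theta_k)\|x^k-x^{k-1}\|^2$$

we get $b_{k+1}\le\theta b_k+2\theta_k\|x^k-x^{k-1}\|^2$. Summing gives $(1-\theta)\sum_{k=1}^nb_k\le b_1+2D$ for all $n$. So $\varphi_k+\sum_{j>k}b_j$ is finite and nonincreasing, and $\varphi_k$ converges. $\square$

## 5. A counterexample without bounded subgradients

Bauschke, Chen and Wang [2, Example 3.2] showed that, in infinite dimensions, a subgradient projector can fail the demiclosedness principle. Here we show that without (3) an actual orbit of Algorithm 3.1 can converge weakly to an infeasible point. The sequence $\{w^k\}$ below comes from the Gaussian curve construction of Bauschke and Tung [3], and we fit $c$ and $q$ to it.

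**Example 5.1.** *Let $H^1=H^2=\mathbb R\times L^2(\mathbb R)$, $A=I$, $\gamma=1$ and $\theta_k\equiv0$, so that (3.5) holds. There are continuous convex functions $c,q$ satisfying (1) and (2), and a choice of starting points and subgradients, for which Algorithm 3.1 converges weakly to a point outside $C$.*

*Proof.* The functions $g_t(\tau)=(4/\pi)^{1/4}e^{-2(\tau-t)^2}$ satisfy $\langle g_s,g_t\rangle=e^{-(s-t)^2}$. Being translates of one $L^2$ function, they tend weakly to $0$ as $t\to\infty$. For $k\ge1$ put

$$t_k=\sum_{i=1}^{k-1}\frac1i,\qquad a_k=\exp\Big(-\sum_{i=1}^{k-1}\frac1{i^2}\Big),\qquad w^k=a_kg_{t_k},\qquad d^k=w^k-w^{k+1},\qquad\delta_k=\|d^k\|^2.$$

Then $w^k\rightharpoonup0$, while $\|w^k\|=a_k$ decreases strictly from $1$ to a limit $a>0$. For $j>k$,

$$\langle w^k,w^j\rangle=e^{-2(t_j-t_{k+1})/k}\langle w^{k+1},w^j\rangle,$$

and both inner products are positive. Consequently

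$$\langle d^k,w^j\rangle\le0\quad(j>k),\qquad\langle d^k,w^{k+1}\rangle=0,\qquad\langle d^k,w^k\rangle=\delta_k=a_k^2-a_{k+1}^2\in(0,1). \tag{5.1}$$

Moreover,

$$\langle w^k,w^j-w^k\rangle\le0\qquad\text{for all }j,k. \tag{5.2}$$

For $j\ge k$ this follows from the Cauchy–Schwarz inequality. For $j<k$ it follows from (5.1), since $w^j-w^k=d^j+\dots+d^{k-1}$.

Let $\mu_1=1$ and $\mu_{k+1}=\delta_k\mu_k$, and define the convex functions

$$c(\sigma,w)=\sigma+\sup_k\delta_k^{-1}\big[\langle w^k,w-w^k\rangle\big]_+,\qquad q(\sigma,w)=\sup_k\mu_k\langle d^k,w\rangle.$$

The function $q$ is $1$-Lipschitz. On any ball $\|w-\bar w\|\le a^2/2$ we have $\langle w^k,w-w^k\rangle\le\langle w^k,\bar w\rangle-a^2/2$, which is negative for large $k$. So $c$ is locally a maximum of finitely many continuous affine functions. Both functions are therefore finite and continuous, and so have subgradients everywhere. Both vanish at the origin. Thus (1) and (2) hold.

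Start from $x^0=x^1=(1,w^1)$, and suppose that $x^j=(1,w^j)$. By (5.2), $c(x^j)=1$. The affine minorant $\sigma+\delta_j^{-1}\langle w^j,w-w^j\rangle$ of $c$ is thus exact at $x^j$, and we may take $\xi^j=(1,w^j/\delta_j)$.

In the supremum defining $q(x^j)$, the terms with $k<j$ are nonpositive, the $j$-th term equals $\mu_{j+1}$, and the terms with $k>j$ are at most $\mu_k\le\mu_{j+1}$. So we may take $\eta^j=(0,\mu_jd^j)$. With these choices,

$$C_j=\{(\sigma,w)\mid\sigma+\delta_j^{-1}\langle w^j,w-w^j\rangle\le0\},\qquad Q_j=\{(\sigma,w)\mid\langle d^j,w\rangle\le0\}.$$

By (5.1), $P_{Q_j}x^j=(1,w^{j+1})$, and this point lies in $C_j$. Hence $x^{j+1}=P_{C_j}P_{Q_j}x^j=(1,w^{j+1})$. By induction, $x^k=(1,w^k)\rightharpoonup(1,0)$, whereas $c(1,0)=1>0$. $\square$
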